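# SHARP CONVERGENCE CRITERIA FOR NEWTON'S METHOD FROM THE SECOND DERIVATIVE IN THE NEWTON DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a twice Fréchet-differentiable operator between Banach spaces, with invertible derivative on a ball, and let $v(x)$ be its Newton correction. We prove a semilocal convergence theorem that needs a monotone majorant only for $[F'(x)]^{-1}F''(x)(v(x),\cdot)$. Its criterion and error bounds are best possible. It strictly extends the convergence statements based on a non-decreasing radial majorant of $[F'(x_0)]^{-1}F''(x)$, including that of Argyros and González. We then show that a bound on a single vector suffices. If $F'$ is invertible and $\|[F'(x)]^{-1}F''(x)(v(x),v(x))\|\le\kappa\|v(x)\|^2$ on the whole space, Newton's method converges when $\kappa\|v(x_0)\|<0.789\ldots$, and in Hilbert spaces when $\kappa\|v(x_0)\|<0.882\ldots$. Neither constant can be increased in its class of spaces.

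2020 *Mathematics Subject Classification*: 65J15, 47J25, 49M15.

*Key words and phrases*: Newton's method, Banach space, majorizing sequence, Newton path, semilocal convergence, optimal constant.

## 1. Introduction

We seek a solution $x^\star$ of

$$F(x)=0,\tag{1.1}$$

where $F$ maps a convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. Throughout, $F$ is twice Fréchet-differentiable in the interior of $\mathcal D$, and $F$, $F'$ are continuous on $\mathcal D$. Complex spaces are regarded as real. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. Where $F'(x)$ is invertible, put

$$v(x)=-[F'(x)]^{-1}F(x),\qquad N(x)=x+v(x),\qquad \Gamma(x)=[F'(x)]^{-1}F''(x).$$

Newton's method (NM) is

$$x_{n+1}=N(x_n),\qquad n=0,1,\ldots,\tag{1.2}$$

and it stays at a solution once it reaches one. A semilocal theorem derives convergence from a bound $\|v(x_0)\|\le\eta$, $\eta>0$, and from information on $F$ near $x_0$. A local theorem gives a ball of admissible starting points around $x^\star$.

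Argyros and González [2, Theorem 3.1] work with two continuous non-decreasing functions $\omega_0,\omega$. Their hypotheses imply that

$$\|[F'(x_0)]^{-1}F''(x)\|\le\bar\omega(\|x-x_0\|)\tag{1.3}$$

with $\bar\omega=\min\{\omega_0,\omega\}$. Under (1.3), the majorant theory of Kantorovich [12] and its later forms [7, 8, 16, 17] give convergence if $\eta-t+\int_0^t(t-u)\bar\omega(u)\,du$ has a positive zero. This scalar function itself shows that no better criterion follows from (1.3), so further progress requires a different hypothesis.

One line of work uses center conditions on $F'$, alone or together with a Lipschitz-type condition, possibly on a restricted domain; see [2, Theorem 3.3] and [1, 3, 5, 9]. Those conditions still normalize by $F'(x_0)$. We normalize at the point $x$ itself, and we evaluate $F''(x)$ only in the direction $v(x)$.

**Semilocal case.** Let $0<R\le\infty$, let $\kappa:[0,R)\to[0,\infty)$ be continuous and non-decreasing, and put $K(t)=\int_0^t\kappa(u)\,du$. Consider the successively weaker conditions

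$$\|\Gamma(x)\|\le\kappa(\|x-x_0\|),\tag{1.4}$$

$$\|\Gamma(x)(v(x),\cdot)\|\le\kappa(\|x-x_0\|)\,\|v(x)\|,\tag{1.5}$$

$$\|\Gamma(x)(v(x),v(x))\|\le\kappa(\|x-x_0\|)\,\|v(x)\|^2.\tag{1.6}$$

Suppose that

$$\int_0^{t^\star}e^{-K(t)}\,dt=\eta\quad\text{for some finite }t^\star\le R.\tag{1.7}$$

We prove that (NM) converges if $\overline U(x_0,t^\star)\subseteq\mathcal D$, and $F'$ is invertible and (1.5) holds on $U(x_0,t^\star)$. Theorem 3.1 also allows a right-hand side that is nonlinear in $\|v(x)\|$. The criterion and the error bounds are optimal in every non-zero Banach space. The hypotheses of [2, Theorem 3.1] imply ours, and our error bounds are never larger. The converse implication fails already for the first example of [2].

Condition (1.6) is harder to use. Inside a Newton step the direction of the step differs from $v$, so (1.6) does not bound the Taylor remainder along the step. A connectedness argument nevertheless gives quadratic convergence under a stronger criterion (Theorem 3.5).

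For constant $\kappa$, with $F'$ invertible and the condition valid on all of $\mathcal X$, we obtain convergence for $\kappa\eta<h$, where $h$ is as follows.

| Condition | Class of spaces | Largest possible $h$ |
|---|---|---|
| (1.4) or (1.5) | each non-zero Banach space | $1$ |
| (1.6) | each Hilbert space of dimension $\ge2$ | $h_H=0.882\ldots$ |
| (1.6) | all Banach spaces together | $h_B=0.789\ldots$ |

Under (1.6) we leave the case $\kappa\eta=h$ undecided, and we claim optimality only for constant $\kappa$. We do not claim to contain the criteria based on center conditions, which use other data; see Remark 3.3(c).

**Local case.** If $F'$ is invertible and (1.6) holds with constant $\kappa>0$ on a ball around $x^\star$, then (NM) converges on that ball provided its radius is at most $0.767\ldots/\kappa$. In Hilbert spaces the bound is $1.256\ldots/\kappa$. Both constants are optimal.

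Several ingredients come from earlier work. The operator $N'(x)=-\Gamma(x)(v(x),\cdot)$ is the degree of logarithmic convexity used in [10]. Theorem 3.1 combines Kantorovich's majorant principle for fixed points [12] with invariant sets like those of Ferreira and Svaiter [8]. Pointwise relative bounds on derivatives are familiar from self-concordance [15], and in that setting Hildebrand [11] follows the Newton correction along a step by a differential equation. The Newton path and affine invariant Lipschitz conditions along finite steps are treated by Deuflhard [4]. Smale [14] studies (NM) through the inverse function.

Section 2 contains the scalar majorants and an inequality for curves. Sections 3 and 4 treat semilocal and local convergence. Section 5 proves optimality and gives applications.

## 2. Majorizing sequences and curves for (NM)

**Lemma 2.1.** *Let $\lambda:[0,R)\times[0,\infty)\to[0,\infty)$ be continuous, non-decreasing in each variable and locally Lipschitz in the second. Let $\beta$ solve*

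$$\beta'(t)=\lambda(t,\beta(t))-1,\qquad\beta(0)=\eta.\tag{2.1}$$

*Assume that for some finite $t^\star\le R$,*

$$\beta>0\ \text{ on }[0,t^\star),\qquad\beta(t^\star):=\lim_{t\uparrow t^\star}\beta(t)=0.\tag{2.2}$$

*Then $t+\beta(t)\le t^\star$ on $[0,t^\star]$, and the sequence*

$$t_0=0,\qquad t_{n+1}=t_n+\beta(t_n)\tag{2.3}$$

*is non-decreasing with limit $t^\star$.*

*If $\lambda(t,b)=\kappa(t)b$, then (2.2) is equivalent to (1.7), and $\{t_n\}$ is the Newton sequence of $f(t)=\eta-\int_0^te^{-K}$. If moreover $t^\star<R$, then $t^\star-t_{n+1}\le\frac12\kappa(t^\star)(t^\star-t_n)^2$.*

*Proof.* The function $t+\beta(t)$ is continuous and non-decreasing, exceeds $t$ on $[0,t^\star)$, and fixes $t^\star$. This proves the first part.

If $\lambda=\kappa(t)b$, then $\beta=e^Kf=-f/f'$, so (2.2) forces $f(t^\star)=0$. Conversely, $f(t^\star)=0$ gives

$$0<\beta(t)=\int_t^{t^\star}e^{K(t)-K(u)}\,du\le t^\star-t\qquad(t<t^\star).$$

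Finally, $t^\star-t_{n+1}=\int_{t_n}^{t^\star}\kappa\beta$, which yields the last estimate. ∎

**Remark 2.2.** The majorizing sequence of [2, Theorem 3.1] is given by $s_0=0$, $s_1=\eta$ and

$$s_{n+2}=s_{n+1}+\frac{(s_{n+1}-s_n)^2\int_0^1\omega(s_n+\theta(s_{n+1}-s_n))(1-\theta)\,d\theta}{1-\int_0^{s_{n+1}}\omega_0(u)\,du}.$$

The scalar conditions imposed there serve to make the denominators positive and $s^\star=\lim s_n$ finite. Assume just these two properties.

Let $\{t_n\}$ be the Newton sequence of $f(t)=\eta-t+\int_0^t(t-u)\bar\omega(u)\,du$ starting at $0$. By Taylor's formula it obeys the same recursion with $\bar\omega$ in place of both functions. Induction gives $0\le t_{n+1}-t_n\le s_{n+1}-s_n$. Hence $t_n$ tends to a zero $t^\star\le s^\star$ of $f$, we have $f'<0$ on $[0,t^\star)$, and $t^\star-t_n\le s^\star-s_n$. The function

$$\kappa(t)=\frac{\bar\omega(t)}{1-\int_0^t\bar\omega(u)\,du},\qquad0\le t<R:=t^\star,\tag{2.4}$$

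is continuous and non-decreasing, and $e^{-K}=-f'$. So (1.7) holds, and $\{t_n\}$ is the sequence (2.3).

Under (1.6) we shall majorize curves rather than steps. Put $G(\tau,\sigma)=\sigma$ for $\sigma<\tau$ and $G(\tau,\sigma)=\sigma-1$ for $\sigma>\tau$. A curve $z:[0,1]\to\mathcal X$ with bounded second derivative satisfies

$$z'(\tau)=z(1)-z(0)+\int_0^1G(\tau,\sigma)z''(\sigma)\,d\sigma.\tag{2.5}$$

For $c\ge1/4$ let

$$m_c(\tau)=\frac1{c+\tau(1-\tau)},\qquad J(c)=\int_0^1\tau m_c^2\,d\tau=\frac12\int_0^1m_c^2\,d\tau.$$

Since $m_c'=(2\tau-1)m_c^2$, differentiation and evaluation at $\tau=1$ show that

$$m_c(\tau)-\int_0^1|G(\tau,\sigma)|\,m_c(\sigma)^2\,d\sigma=\frac1c-J(c).\tag{2.6}$$

The function $2cJ(c)=\int_0^1cm_c^2$ is strictly decreasing, because its integrand is. Explicitly,

$$2cJ(c)=2k^2+2k(1-k^2)\operatorname{artanh}k,\qquad k=(1+4c)^{-1/2}.$$

Its values at $3/5$ and $2/3$ are $1.05\ldots$ and $0.98\ldots$. So it equals $1$ at a unique point $c_\star\in(3/5,2/3)$. Define

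$$\rho_B=\frac1{2c_\star}=J(c_\star)=0.767\ldots,$$

and let $\rho_H=1.256\ldots$ be the positive root of $e^\rho=1+2\rho$. The numbers $h_B,h_H\in(0,1)$ are the solutions of

$$-\ln(1-h)-h=\rho\tag{2.7}$$

for $\rho=\rho_B$ and $\rho=\rho_H$, respectively.

From now on $\rho$ and the functional $\Lambda$ have one of two meanings:

- (B) $\mathcal X$ is any Banach space, $\rho=\rho_B$, and $\Lambda(z)=\max_\tau\|z'(\tau)\|/m_{c_\star}(\tau)$;
- (H) $\mathcal X$ is a Hilbert space, $\rho=\rho_H$, and $\Lambda(z)=\operatorname{length}(z)/1.36$.

**Lemma 2.3.** *Let $z:[0,1]\to\mathcal X$ be twice differentiable, with $z(0)=0$, $z'$ nowhere zero, and $\|z''\|\le\|z'\|^2$ on $(0,1]$. If $r=\|z(1)\|<\rho$ and $\Lambda(z)\le1$, then*

$$\Lambda(z)<1,\qquad\|z(1)-z'(1)\|\le r^2/\rho,\qquad\max_\tau\|z(\tau)\|\le r.$$

*Proof.* Put $m=\|z'\|$ and $M=\int_0^1\tau m^2\,d\tau$. By (2.5), $\|z(1)-z'(1)\|\le M$. Also,

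$$z(\tau)=\tau z(1)-\int_0^1\min\{\tau,\sigma\}(1-\max\{\tau,\sigma\})z''(\sigma)\,d\sigma,$$

so $\|z(\tau)\|\le\tau r+(1-\tau)M$. It therefore suffices to prove $\Lambda<1$ and $M\le r^2/\rho$.

(B) Choose $\tau$ with $m(\tau)=\Lambda m_{c_\star}(\tau)$. By (2.5), (2.6) and $\Lambda\le1$,

$$\Lambda m_{c_\star}(\tau)\le r+\Lambda^2(m_{c_\star}(\tau)-\rho)\le r+\Lambda(m_{c_\star}(\tau)-\rho).$$

Thus $\Lambda\le r/\rho<1$ and $M\le\Lambda^2J(c_\star)\le r^2/\rho$.

(H) Use the arclength $s\in[0,\ell]$, where $\ell\le1.36$, and denote $d/ds$ by a dot. Let $T=z'/m$ and $k=\|\dot T\|$. Since $z''=m(\dot mT+m\dot T)$ and $T\perp\dot T$,

$$(\dot m/m)^2+k^2\le1.$$

In particular $k\le1$, so $\langle T(s),T(\ell/2)\rangle\ge\cos(s-\ell/2)$. Integration gives $r\ge2\sin(\ell/2)$. As $2\sin0.68>1.257>\rho$, we get $\Lambda<1$.

Put $E(x)=e^x-1-x$ and $\Phi(x)=(e^x-1)/x=\int_0^1e^{xu}\,du$. Note that $1/2\le(\ln\Phi)'\le1$ on $[0,\infty)$. The function $b=\tau m$ satisfies

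$$M=\int_0^\ell b\,ds,\qquad b(0)=0,\qquad\dot b=1+b\,\dot m/m\le1+(1-k^2/2)b.$$

Let $\tilde b$ solve the corresponding equation with $\tilde b(0)=0$. Then $\tilde b\ge b$, and $\tilde b(s)\ge s\Phi(s/2)$ because $1-k^2/2\ge1/2$. Variation of constants gives

$$e^s-1-\tilde b(s)=\frac12\int_0^se^{s-u}k(u)^2\tilde b(u)\,du.$$

Set $V=\int_0^\ell s(\ell-s)k^2\,ds$. The product $\Phi(s/2)\Phi(\ell-s)$ is non-increasing in $s$, so integration yields

$$E(\ell)-M\ge\frac12\int_0^\ell(e^{\ell-s}-1)\tilde b\,k^2\,ds\ge\frac12\Phi(\ell/2)V.$$

On the other hand, by the Cauchy–Schwarz inequality,

$$\ell^2-r^2=\iint_{s<s'}\|T(s')-T(s)\|^2\,ds\,ds'\le\iint_{s<s'}(s'-s)\int_s^{s'}k^2\,du\,ds\,ds'=\frac{\ell V}2.$$

The function $\Phi(\ell/2)/\ell$ is non-increasing on $(0,2]$ and equals $1.053\ldots$ at $1.36$. Hence

$$E(\ell)-M\ge1.05\,(\ell^2-r^2).$$

Since $x\mapsto E(\sqrt x)$ is convex, $r\le1.26$ and $\ell\le1.36$,

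$$E(\ell)-E(r)\le\frac{E(1.36)-E(1.26)}{1.36^2-1.26^2}\,(\ell^2-r^2)\le1.04\,(\ell^2-r^2).$$

Therefore $M\le E(r)$. Finally $E(r)/r^2\le E(\rho)/\rho^2=1/\rho$. ∎

We need one more property of $G$.

**Lemma 2.4.** *Let $L=3.4$ and $\gamma_0(\tau)=e^{-L\tau(1-\tau)}$. Then $\gamma_0(\tau)-L\int_0^1|G(\tau,\sigma)|\gamma_0(\sigma)\,d\sigma$ is a positive constant on $[0,1]$.*

*Proof.* The derivative vanishes, and the value at $1$ is $1-1.7\int_0^1\gamma_0$. Bounding $e^{-x}$ by its Taylor polynomial of degree four gives

$$\int_0^1\gamma_0\le1-\frac L6+\frac{L^2}{60}-\frac{L^3}{840}+\frac{L^4}{15120}<0.5881<\frac1{1.7}.\qquad∎$$

## 3. Semilocal convergence for (NM)

**Theorem 3.1.** *Assume the hypotheses of Lemma 2.1, and let $\overline U(x_0,t^\star)\subseteq\mathcal D$. Suppose that for every $x\in U(x_0,t^\star)$ the operator $F'(x)$ is invertible and*

$$\|\Gamma(x)(v(x),\cdot)\|\le\lambda(\|x-x_0\|,\|v(x)\|),\tag{3.1}$$

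*and that $\|v(x_0)\|\le\eta$. Then (NM) is well defined, its iterates lie in $\overline U(x_0,t^\star)$, and they converge to a solution $x^\star$ of (1.1), with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^\star-x_n\|\le t^\star-t_n.\tag{3.2}$$

*Suppose in addition that $t^\star<R_1<R$, that $F'$ is invertible and (1.5) holds on $U(x_0,R_1)\subseteq\mathcal D$, and that $\kappa(R_1)(t^\star+R_1)\le3.4$. Then $x^\star$ is the only solution in $U(x_0,R_1)$.*

*Proof.* The map $N$ is differentiable on $U(x_0,t^\star)$, with $N'(x)=-\Gamma(x)(v(x),\cdot)$. For $0\le t<t^\star$ put

$$\mathcal K(t)=\{x:\|x-x_0\|\le t,\ \|v(x)\|\le\beta(t)\},$$

and let $\mathcal K(t^\star)$ be the set of zeros of $F$ in $\overline U(x_0,t^\star)$. We claim that

$$N(\mathcal K(t))\subseteq\mathcal K(t+\beta(t))\qquad(t<t^\star).\tag{3.3}$$

Let $x\in\mathcal K(t)$. For $0\le\theta<1$ put

$$x_\theta=x+\theta v(x),\qquad t_\theta=t+\theta\beta(t),\qquad b(\theta)=\|v(x_\theta)\|.$$

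The point $x_\theta$ lies at distance at most $t_\theta<t^\star$ from the starting point, and

$$v(x_\theta)=(1-\theta)v(x)+N(x_\theta)-N(x).$$

The mean value inequality and (3.1) give

$$b(\theta)\le(1-\theta)\beta(t)+\beta(t)\int_0^\theta\lambda(t_\sigma,b(\sigma))\,d\sigma.$$

By (2.1), the function $\theta\mapsto\beta(t_\theta)$ satisfies this relation with equality. Since $\lambda$ is monotone and locally Lipschitz, $d(\theta)=\max\{b(\theta)-\beta(t_\theta),0\}$ satisfies $d(\theta)\le C\int_0^\theta d$ on each interval $[0,\theta_1]$ with $\theta_1<1$. Gronwall's inequality gives $d=0$, that is, $x_\theta\in\mathcal K(t_\theta)$.

Let $\theta\to1$. If $t+\beta(t)<t^\star$, then (3.3) follows by continuity. Otherwise $F(x_\theta)=-F'(x_\theta)v(x_\theta)\to0$, so $N(x)$ is a zero of $F$, and (3.3) holds again.

By induction $x_n\in\mathcal K(t_n)$, which gives the first estimate in (3.2). Hence $\{x_n\}$ has a limit $x^\star$, and the second estimate follows by summation. Letting $n\to\infty$ in $F(x_n)=-F'(x_n)(x_{n+1}-x_n)$ gives $F(x^\star)=0$.

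For uniqueness, let $y^\star\in U(x_0,R_1)$ be a solution. Put $x(\tau)=x^\star+\tau(y^\star-x^\star)$, $n(\tau)=N(x(\tau))$ and $b(\tau)=\|v(x(\tau))\|$. Then $\|n'\|\le3.4\,b$, and

$$v(x(\tau))=(1-\tau)(n(\tau)-n(0))-\tau(n(1)-n(\tau)).$$

Consequently, $b(\tau)\le3.4\int_0^1|G(\sigma,\tau)|\,b(\sigma)\,d\sigma$. Multiply by $\gamma_0(\tau)$ and integrate. Lemma 2.4 gives $\int_0^1b\le0$, so $F$ vanishes on the whole segment. Since $F'(x^\star)$ is invertible, $y^\star=x^\star$. ∎

Under (1.4), invertibility has to be checked at $x_0$ only.

**Corollary 3.2.** *Let $F'(x_0)$ be invertible and $\|v(x_0)\|\le\eta$. Assume (1.7) and $\overline U(x_0,t^\star)\subseteq\mathcal D$. Suppose that (1.4) holds at each point of $U(x_0,t^\star)$ where $F'$ is invertible. Then (NM) converges to a solution, and (3.2) holds for the Newton sequence of $\eta-\int_0^te^{-K}$.*

*Proof.* Let $\|e\|=1$. As long as $A(s)=[F'(x_0+se)]^{-1}$ exists, it satisfies $A'=-\Gamma(x_0+se)(e,\cdot)A$, so $\|A(s)\|\le\|A(0)\|e^{K(s)}$. Invertibility is an open condition, and it passes to limits of operators with uniformly bounded inverses. Thus $F'$ is invertible on $U(x_0,t^\star)$, and Theorem 3.1 applies with $\lambda=\kappa(t)b$. ∎

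**Remark 3.3.** (a) Under the hypotheses of [2, Theorem 3.1], condition (1.3) and the Banach lemma give (1.4) with the function (2.4). By Remark 2.2, Corollary 3.2 applies, and its bounds are at most those of [2]. The same reasoning covers the majorant criterion stated after (1.3). The uniqueness clause of [2] uses only $\omega_0$ and $\|x^\star-x_0\|\le s^\star$, so it is retained under those hypotheses.

(b) Under (1.4) alone, some restriction on the uniqueness ball is necessary. For $F(x)=e^x-1-\eta$ on $\mathbb C$, with $x_0=0$ and $\kappa=1$, the ball of radius $t^\star=-\ln(1-\eta)$ contains several zeros when $\eta$ is close to $1$.

(c) The proof of (3.3) concerns one step and can be restarted from any bounds on $\|x_n-x_0\|$ and $\|v(x_n)\|$. If a center condition is also available, one may take at each step the smaller of this bound and that of [2, Theorem 3.3].

We turn to (1.6). Let $F'$ be invertible on an open set $U$. The *Newton path* of $x\in U$ is the maximal continuous curve $z=z_x$ in $U$, defined on a subinterval of $[0,1]$ containing $1$, such that

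$$F(z(\tau))=\tau F(x),\qquad z(1)=x.$$

It exists and is unique by the inverse function theorem. Differentiation gives $z'=[F'(z)]^{-1}F(x)$, and hence

$$\tau z'=-v(z),\qquad z''=-\Gamma(z)(z',z'),\qquad N(x)=z(1)-z'(1).\tag{3.4}$$

In particular $z'$ vanishes nowhere, unless $F(x)=0$ and $z$ is constant. We use two standard facts on lifting segments (cf. [13]).

- (P1) If $z_x$ exists on $[\tau_1,1]$, then so does $z_y$ for $y$ near $x$, and $z_y\to z_x$ in $C^1[\tau_1,1]$ as $y\to x$. This follows by covering the curve with finitely many open sets on which $F$ is a diffeomorphism.
- (P2) If $z_x$ has finite length and stays in a closed ball contained in $U$, then it exists on $[0,1]$. Indeed, it has a limit in $U$ at the left end of its interval, and $F$ is locally invertible there.

**Lemma 3.4.** *Let $F(x^\star)=0$, $\bar\kappa>0$ and $\bar\kappa r_0\le\rho$. Suppose that on $U(x^\star,r_0)\subseteq\mathcal D$ the operator $F'$ is invertible and $\|\Gamma(v,v)\|\le\bar\kappa\|v\|^2$. Then*

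$$\|N(x)-x^\star\|\le\frac{\bar\kappa}\rho\,\|x-x^\star\|^2\qquad\text{for }x\in U(x^\star,r_0).\tag{3.5}$$

*Proof.* After translating and rescaling the norm, $x^\star=0$ and $\bar\kappa=1$. Put $U=U(0,r_0)$. By (3.4), every Newton path in $U$ satisfies $\|z''\|\le\|z'\|^2$ for $\tau>0$. Let $\mathcal S$ be the set of $x\in U$ for which $z_x$ exists on $[0,1]$, $z_x(0)=0$ and $\Lambda(z_x)\le1$. Clearly $0\in\mathcal S$. By Lemma 2.3, every $x\in\mathcal S$ satisfies (3.5), $\Lambda(z_x)<1$ and $\max\|z_x\|\le\|x\|$; these assertions are trivial for $x=0$.

The set $\mathcal S$ is open. Indeed, for $y$ near $x\in\mathcal S$, (P1) shows that $z_y$ exists on $[0,1]$ and $\Lambda(z_y)<1$. Moreover $z_y(0)$ is a zero of $F$ near the isolated zero $0$, so $z_y(0)=0$.

The set $\mathcal S$ is also closed in $U$. Let $y_j\in\mathcal S$ and $y_j\to x\in U$. The lengths of the $z_{y_j}$ are uniformly bounded, since $\Lambda\le1$. Applying (P1) on compact subintervals, we see that $z_x$ has finite length and stays in $\overline U(0,\|x\|)$. By (P2) it exists on $[0,1]$, and (P1) then gives $x\in\mathcal S$.

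Since $U$ is connected, $\mathcal S=U$. ∎

**Theorem 3.5.** *Suppose that $F'$ is invertible and (1.6) holds on $U(x_0,R)\subseteq\mathcal D$, where $\kappa\le\bar\kappa$ for a constant $\bar\kappa>0$. Let $\rho=\rho_B$, or $\rho=\rho_H$ if $\mathcal X$ is a Hilbert space. Assume $\|v(x_0)\|\le\eta$, condition (1.7), and*

$$2t^\star-\eta<R,\qquad q:=\bar\kappa(t^\star-\eta)/\rho<1.\tag{3.6}$$

*Then (NM) is well defined and converges to a solution $x^\star\in\overline U(x_0,t^\star)$, with*

$$\|x_n-x^\star\|\le\frac\rho{\bar\kappa}\,q^{2^{n-1}}\qquad(n\ge1).$$

*There is no other solution in $U(x^\star,r_0)$, where $r_0=\min\{\rho/\bar\kappa,R-t^\star\}$.*

*For $\kappa\equiv\bar\kappa$ and $R=\infty$, conditions (1.7) and (3.6) reduce to $\bar\kappa\eta<h_B$, or to $\bar\kappa\eta<h_H$ in the Hilbert case.*

*Proof.* We may assume $F(x_0)\ne0$. Put $w(\sigma)=z_{x_0}(1-\sigma)$, $m=\|w'\|$ and $s(\sigma)=\int_0^\sigma m$. Define $\bar s$ on $[0,1]$ by $\int_0^{\bar s(\sigma)}e^{-K}=\eta\sigma$. Then

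$$\bar s(1)=t^\star<R,\qquad\bar s'=\eta e^{K(\bar s)},\qquad\bar s''=\kappa(\bar s)\,\bar s'^2.$$

As long as $s<R$, (1.6) and (3.4) give $(\ln m)'\le\kappa(s)s'$ almost everywhere. Since $m(0)\le\eta$, we obtain $s'=m\le\eta e^{K(s)}$. It follows that $s\le\bar s\le t^\star$ and $m\le\bar s'$ throughout.

By (P2) the path is complete, and $x^\star=w(1)\in\overline U(x_0,t^\star)$ is a solution. Since $x_1=w(0)+w'(0)$, Taylor's formula gives

$$\|x^\star-x_1\|\le\int_0^1(1-\sigma)\kappa(s)m^2\,d\sigma\le\int_0^1(1-\sigma)\bar s''\,d\sigma=t^\star-\eta<r_0.$$

Lemma 3.4 applies on $U(x^\star,r_0)\subseteq U(x_0,R)$. By (3.5), $N$ maps this ball into itself and has no fixed point there other than $x^\star$. The error bound follows by induction.

For constant $\kappa$ and $R=\infty$, (1.7) means $\bar\kappa\eta<1$ and $\bar\kappa t^\star=-\ln(1-\bar\kappa\eta)$. The last assertion now follows from (2.7). ∎

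## 4. Local convergence of (NM)

**Theorem 4.1.** *Let $F(x^\star)=0$, let $F'$ be invertible on $U(x^\star,r_0)\subseteq\mathcal D$, and let $\kappa>0$ be constant. Assume one of the following on this ball:*

1. *(1.6) holds, and $\rho=\rho_B$;*
2. *(1.6) holds, $\mathcal X$ is a Hilbert space, and $\rho=\rho_H$;*
3. *(1.5) holds, $\mathcal X$ is any Banach space, and $\rho=\rho_H$.*

*If $\kappa r_0\le\rho$, then (NM) converges to $x^\star$ from every $x_0\in U(x^\star,r_0)$, and*

$$\|x_{n+1}-x^\star\|\le\frac\kappa\rho\,\|x_n-x^\star\|^2.$$

*Proof.* It suffices to establish (3.5) with $\bar\kappa=\kappa$. In the first two cases this is Lemma 3.4. In the third, let $\|e\|=1$ and $d(r)=\|N(x^\star+re)-x^\star\|$. Since $\|v(x^\star+se)\|\le s+d(s)$, condition (1.5) gives $d(r)\le\kappa\int_0^r(s+d(s))\,ds$. Gronwall's inequality yields $\kappa d(r)\le e^{\kappa r}-1-\kappa r\le(\kappa r)^2/\rho_H$ for $\kappa r\le\rho_H$. ∎

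## 5. Special cases and examples

**Semilocal case.** We first show that Theorem 3.1 is exact.

**Proposition 5.1.** *Let $\mathcal X=\mathcal Y\neq\{0\}$, and let $\lambda$ be as in Lemma 2.1. If (2.2) holds, some operator satisfying the convergence hypotheses of Theorem 3.1 gives equality in (3.2) for all $n$. If (2.2) holds for no $t^\star$, there is an operator on $U(x_0,R)$ with invertible derivative that satisfies (3.1) and $\|v(x_0)\|=\eta$, but has no zero. For $\lambda=\kappa(t)b$ these operators satisfy (1.4).*

*Proof.* Solve $\tilde\beta'=\min\{\lambda(t,\tilde\beta),1\}-1$, $\tilde\beta(0)=\eta$, on the maximal interval $[0,R')$ where $\tilde\beta>0$. If $\lambda(t,\tilde\beta(t))\ge1$ at some first point, then from that point on $\tilde\beta$ is constant and $\beta$ is non-decreasing. Otherwise $\tilde\beta=\beta$. Thus $\tilde\beta=\beta$ and $R'=t^\star$ when (2.2) holds, and $R'=R$ when it fails.

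Put $\tilde\beta(t)=\eta+\tilde\beta'(0)t$ for $t<0$. Then

$$0\le1+\tilde\beta'(t)\le\lambda(|t|,\tilde\beta(t))\qquad(|t|<R').$$

The function $g(t)=\exp(-\int_0^t1/\tilde\beta)$ satisfies $-g/g'=\tilde\beta$ and $g''/g'=-(1+\tilde\beta')/\tilde\beta$. It is positive, decreasing and convex, so $g$ and $g'$ extend continuously to $R'$ if $R'<\infty$.

Choose $e\in\mathcal X$ and $\phi\in\mathcal X^*$ with $\|e\|=\|\phi\|=\phi(e)=1$. Set $x_0=0$ and $F(x)=x-\phi(x)e+g(\phi(x))e$. With $t=\phi(x)$,

$$N(x)=(t+\tilde\beta(t))e,\qquad\|N'(x)\|=1+\tilde\beta'(t),\qquad\|v(x)\|\ge\tilde\beta(t),\qquad\|\Gamma(x)\|=\Big|\frac{g''(t)}{g'(t)}\Big|.$$

This gives (3.1), and also (1.4) when $\lambda=\kappa(t)b$. If (2.2) holds, then $x_n=t_ne$. If it fails, then $\phi(F(x))>0$ on $U(0,R)$. ∎

For Theorem 3.5 we construct the inverse of $F$. Call a $C^\infty$ map $H:\mathcal X\to\mathcal X$ *admissible* if $H(0)=0$ and

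$$\|H''(y)(y,y)\|\le\|H'(y)y\|^2\qquad(y\in\mathcal X).$$

This is a condition on each ray from $0$ separately. If $H$ is an admissible diffeomorphism, then $F=H^{-1}$ satisfies (1.6) with $\kappa=1$, and

$$N(H(y))=H(y)-H'(y)y.\tag{5.1}$$

Let $\phi\in\mathcal X^*$, and let $W$ be a closed subspace. A smooth map $P:\mathcal X\times[0,1]\to W$ is a *bending* for $(\phi,W)$ if there are $\varepsilon,C>0$ such that:

- $P(y,\vartheta)=0$ when $\vartheta=0$ or $|\phi(y)|\le\varepsilon$, and each map $y\mapsto y+P(y,\vartheta)$ is admissible;
- $(I+\partial_yP)|_W:W\to W$ has an inverse of norm at most $C$, and $\|\partial_\vartheta P\|\le C|\phi(y)|$.

**Lemma 5.2.** *Let $P$ be a bending. Let $\vartheta:\{\phi\ne0\}\to[0,1]$ be smooth and constant on rays, with*

$$|\phi(y)|\,\|\vartheta'(y)|_W\|\le1/(2C^2).\tag{5.2}$$

*Then $H(y)=y+P(y,\vartheta(y))$, with $H(y)=y$ on $\ker\phi$, is an admissible diffeomorphism. If finitely many such maps have pairwise disjoint cones $\{\vartheta\ne0\}$, their composition is an admissible diffeomorphism that agrees with each of them on its cone.*

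*Proof.* The map $H$ is smooth because it is the identity near $\ker\phi$. It is admissible because $\vartheta$ is constant on rays. It preserves each coset of $W$, and by (5.2) the inverse of $H'(y)|_W$ exists and has norm at most $2C$.

The Hadamard–Lévy theorem [13] states that a $C^1$ self-map of a Banach space whose derivatives have uniformly bounded inverses is a diffeomorphism. So $H$ is bijective on each coset. Moreover $H'(y)$ is invertible, being invertible on $W$ and the identity on $\mathcal X/W$.

Finally, each of the given maps is the identity off its cone, and therefore maps that cone onto itself. This proves the last assertion. ∎

The next lemma keeps the Banach space example from folding.

**Lemma 5.3.** *For each $c$ sufficiently close to $c_\star$ there is a constant $C$ with the following property. Let $W$ be a Banach space, and let $B:[0,\infty)\to\mathcal L(W,W)$ be continuous, with $\|B\|\le2m_c$ on $[0,1]$ and $B=0$ on $[1,\infty)$. For every $T>0$, the linear map $y(0)\mapsto\bar y=T^{-1}\int_0^Ty$, where $y'=By$, has an inverse of norm at most $C$.*

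*Proof.* Put $T_1=\min\{T,1\}$. By (2.5) and $\int_0^1G(\tau,\sigma)\,d\tau=0$, a function $y$ solves $y'=By$ on $[0,T]$ with mean $\bar y$ if and only if

$$y(\tau)=\bar y+\int_0^{T_1}G(\tau/T,\sigma/T)B(\sigma)y(\sigma)\,d\sigma.$$

It suffices to make the integral operator a contraction for a norm $\max_{[0,T_1]}\|y\|/\gamma$, with the contraction factor and the bounds on $\gamma$ and $1/\gamma$ independent of $T$.

If $T\le1$, take $\gamma(\tau)=\gamma_0(\tau/T)$ and use Lemma 2.4, noting that $2m_c\le2/c<3.4$.

If $T\ge1$, put $\theta=1/T$, $m=m_c$, $s(\tau)=\int_0^\tau m$, $\ell=s(1)$ and

$$\gamma=(cm)^{2\theta}e^{-2(1-\theta)s}.$$

Then $\gamma'=2m(2\theta\tau-1)\gamma$, so $\gamma(\tau)-\int_0^1|G(\theta\tau,\theta\sigma)|\,2m\gamma\,d\sigma$ is constant. Averaging its values at $0$ and $1$, we find that it equals

$$\Delta=\frac{1+\gamma(1)}2-\int_0^1m\gamma\,d\sigma.$$

By continuity and compactness, it remains to prove $\Delta>0$ for $c=c_\star$ and $0\le\theta\le1$.

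Let $I_n=\int_0^1m^n$. Integrating the derivative of $(2\tau-1)m^n$ gives

$$2c^{-n}=(2-4n)I_n+n(1+4c)I_{n+1}.$$

At $c=c_\star$ we have $I_2=1/c$. Hence $\ell=I_1=2-\rho_B<5/4$ and $c^2I_3=(1+3c)/(1+4c)<7/8$. Also $1-e^{-2\ell}<0.92<\frac74e^{-\ell/2}$. Hölder's inequality now gives

$$2\int_0^1m\gamma\le(2c^2I_3)^\theta(1-e^{-2\ell})^{1-\theta}<\tfrac74\,\gamma(1)^{1/4}\le1+\gamma(1).$$

The last step uses $1+x\ge4\cdot3^{-3/4}x^{1/4}$, which is the arithmetic–geometric mean inequality. ∎

**Theorem 5.4.** *Assume either that*

- (H) *$\mathcal X$ is a Hilbert space of dimension at least two and $\eta>h_H$, or that*
- (B) *$\mathcal X=C[0,1]^3\times\mathbb R$, normed by the sum of the four norms, and $\eta>h_B$.*

*Then there are a $C^\infty$ diffeomorphism $F$ of $\mathcal X$, satisfying (1.6) everywhere with $\kappa=1$, and a point $x_0$ with $\|v(x_0)\|\le\eta$, such that (NM) enters a cycle. The period is two in case (H) and three in case (B). The distance from the points of the cycle to the zero of $F$ can be made arbitrarily close to $\rho_H$ or $\rho_B$, respectively.*

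*Proof.* We may assume $\eta<1$. Write $(h,\rho)$ for the relevant pair of constants.

*Step 1: scalar bendings.* Let $\|e\|=\|\phi\|=\phi(e)=1$. Call a smooth bounded function $g:\mathbb R\to\mathbb R$ *allowed* if $\inf g>-1$, $|g'|\le1$, and $g=0$ near $0$. Put

$$a_\vartheta(s)=\int_0^s\frac{du}{1+\vartheta g(u)},\qquad P_g(y,\vartheta)=\big(a_\vartheta(\phi(y))-\phi(y)\big)e.$$

We have $|a_\vartheta''|\le a_\vartheta'^2$, $\inf a_\vartheta'>0$ and $|\partial_\vartheta a_\vartheta(s)|\le C|s|$. Hence $P_g$ is a bending for $(\phi,\mathbb Re)$. Write $a=a_1$ and $n_g(s)=a(s)-sa'(s)$.

*Step 2: the first iterate.* Fix $\eta'\in(h,\eta)$ and $s_0=\eta'/(1-\eta')$. The choice $g(u)=u$ on $[0,s_0]$ would give $sa'(s)\le\eta'$ there, and $n_g(s_0)=-\ln(1-\eta')-\eta'>\rho$. By uniform approximation there is an allowed $g_0$ with $sa'(s)<\eta$ on $[0,s_0]$ and $n_{g_0}(s_0)>\rho$. Thus every $r$ close enough to $\rho$ equals $n_{g_0}(s_1)$ for some $s_1\in(0,s_0)$. The value of $r$ is fixed in Step 3 or Step 4.

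Choose a unit vector $e'$ and $p\in\mathcal X^*$ with $p(e')=1$ and $p(e)=\phi(e')=0$. Put $p_0=\eta-s_1a'(s_1)>0$ and $y^{(0)}=s_1e+p_0e'$. If $H(y)=y+P_{g_0}(y,1)$ on the ray through $y^{(0)}$, then by (5.1) the point $x_0=H(y^{(0)})$ satisfies

$$\|v(x_0)\|\le\eta,\qquad x_1=re.\tag{5.3}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on some interval $[-\delta,\delta]$. By letting $\chi$ vary slowly as a function of $\ln|u|$, we can make $\sup|u\chi'(u)|$ as small as we wish. Put

$$\xi_0=1-\chi\Big(\frac{s_1p}{p_0\phi}\Big),\qquad\xi_1=\chi\Big(\frac{s_1p}{\delta p_0\phi}\Big).$$

Then $\xi_0\xi_1=0$, $\xi_0(y^{(0)})=1$, and $\xi_1=1$ where $p=0$. Moreover $|\phi(y)|\,|\xi_i'(y)e|\le\sup|u\chi'(u)|$.

*Step 3: case (H).* The choice $g(u)=-|u|$ on $[-0.9,0.9]$ would give $n_g+a=1+2a-e^a$ for $s>0$. This changes sign where $a=\rho_H$, that is, at $s=1-e^{-\rho_H}<0.9$. So for a close even allowed approximation $g_1$ there is an $s$ with $n_{g_1}(s)=-a(s)$, and $r=a(s)$ is as near $\rho_H$ as desired.

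For $\sup|u\chi'(u)|$ small, apply Lemma 5.2 to $(P_{g_0},\xi_0)$ and $(P_{g_1},\xi_1)$, and let $F$ be the inverse of the composition. By (5.1), (5.3) and oddness, the iterates are $x_0,re,-re,re,\ldots$.

*Step 4: a nearly extremal curve in case (B).* Take $c<c_\star$ close to $c_\star$, so that Lemma 5.3 applies and $2J(c)>1/c$. Write $m=m_c$, and let $\varepsilon>0$ be small.

Choose a smooth non-decreasing $S$ with $S(u)=\operatorname{sgn}u$ for $|u|\ge\varepsilon$. Choose a smooth $\psi$ with values in $[0,1]$, supported in $(\varepsilon,1-\varepsilon)$ and equal to $1$ on $[2\varepsilon,1-2\varepsilon]$. Define elements and functionals of $C[0,1]$ by

$$\zeta_\tau=S(\cdot-\tau),\qquad\pi_\tau(w)=\frac12\int_0^1S'(u-\tau)w(u)\,du.$$

They have norm at most one and depend smoothly on $\tau$. For $\tau\in\operatorname{supp}\psi$ and $|\tau-\sigma|\ge2\varepsilon$ we have $\pi_\tau(\zeta_\sigma)=\operatorname{sgn}(\tau-\sigma)$.

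Let $\bar w:[0,1]\to C[0,1]$ solve $\bar w''=\psi m^2\zeta_\tau$ with $\bar w(0)=\bar w(1)=0$. By (2.5), the function $\bar u=-\bar w'(1)=-\int_0^1\sigma\psi m^2\zeta_\sigma\,d\sigma$ satisfies

$$r:=\|\bar u\|=\bar u(0)=\int_0^1\sigma\psi m^2\,d\sigma=J(c)+O(\varepsilon).$$

So $r$ is as near $\rho_B$ as desired. By (2.5) and (2.6), uniformly on $\operatorname{supp}\psi$,

$$r+\pi_\tau(\bar w'(\tau))=m(\tau)+2J(c)-1/c+O(\varepsilon).$$

For small $\varepsilon$ this is at least $q_0m(\tau)$, with a constant $q_0>1$.

Mollify $\min\{\max\{q,0\}^2,1\}$ with a kernel supported in $[0,q_0-1]$. This gives a smooth $\Theta$ with $0\le\Theta(q)\le\min\{q^2,1\}$, $0\le\Theta'\le2$, and $\Theta=1$ on $[q_0,\infty)$. Consider, for $\tau\ge0$,

$$w''=\vartheta\,\psi\,m^2\,\Theta\Big(\frac{r+\pi_\tau(w')}m\Big)\zeta_\tau,\qquad w(0)=0,\tag{5.4}$$

with right-hand side zero off $\operatorname{supp}\psi$. The right-hand side is smooth and bounded. Its norm is at most $(r+\|w'\|)^2$, and its derivative with respect to $w'$ has norm at most $2m(\tau)$. The curve $\bar w$ is a solution for $\vartheta=1$.

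*Step 5: the cycle in case (B).* Write $y=(y_1,y_2,y_3,p)$, with indices modulo $3$. Let $W_j$ be the $j$th factor and $\phi_j(y)=y_j(0)$. If $t=\phi_j(y)/r>0$, solve (5.4) with $w'(0)=y_{j+1}/t$ and put

$$P_j(y,\vartheta)=w(t)-y_{j+1}\in W_{j+1}.$$

Put $P_j=0$ if $t\le0$. Then $P_j$ vanishes for $t\le\varepsilon$ and for $\vartheta=0$, and it is smooth.

The solution $w$ is the same for all points of a ray. So for $H=I+P_j(\cdot,\vartheta)$ and $t>0$,

$$\|H''(y)(y,y)\|=t^2\|w''(t)\|\le(rt+t\|w'(t)\|)^2\le\|H'(y)y\|^2,$$

since $\|y_j\|\ge rt$. Lemma 5.3, applied to the variational equation of (5.4), bounds the inverse of $(I+\partial_yP_j)|_{W_{j+1}}$ uniformly. Gronwall's inequality bounds $\partial_\vartheta w'$ uniformly, so $\|\partial_\vartheta P_j\|\le C|\phi_j(y)|$. Hence $P_j$ is a bending for $(\phi_j,W_{j+1})$.

Let $u^{(j)}$ be the copy of $\bar u$ in $W_j$. In Steps 1 and 2 take $e=u^{(1)}/r$, $\phi=\phi_1$ and $e'=(0,0,0,1)$. For $A>0$ put

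$$\alpha_j=\chi\Big(\frac{\phi_{j+1}}{A\phi_j}\Big)\,\chi\Big(\frac{A\phi_{j-1}}{\phi_j}\Big).$$

The cones $\{\alpha_j\ne0\}$ are pairwise disjoint: $\alpha_j\ne0$ requires $|\phi_{j+1}|<A|\phi_j|$, while $\alpha_{j+1}\ne0$ requires the opposite inequality. Apply Lemma 5.2 to the four pairs

$$(P_{g_0},\alpha_1\xi_0),\qquad(P_1,\alpha_1\xi_1),\qquad(P_2,\alpha_2),\qquad(P_3,\alpha_3).$$

For the first pair, the left side of (5.2) is at most $3\sup|u\chi'(u)|$. For the others it is at most $\sup|\chi'|/A$. So (5.2) holds if we choose first $\chi$ and then a large $A$. Let $H$ be the composition and $F=H^{-1}$.

Let $y^{(j)}$ have component $\bar u$ in $W_j$, component $\bar w'(0)$ in $W_{j+1}$, and no others. For large $A$, the cutoff of $P_j$ equals $1$ at $y^{(j)}$. At that point $t=1$ and $w=\bar w$, so $H(y^{(j)})=u^{(j)}$, and (5.1) gives $N(u^{(j)})=u^{(j+1)}$. Finally $\alpha_1\xi_0=1$ at $y^{(0)}$, so (5.3) gives $x_1=u^{(1)}$. ∎

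**Local case.** The cycles of Theorem 5.4 show that $\rho_B$ and $\rho_H$ cannot be increased in cases 1 and 2 of Theorem 4.1. The inverse of the scalar function $a$ in Step 3 satisfies (1.4) with $\kappa=1$ and has the cycle $\pm r$. So the constant in case 3 is optimal as well.

### 5.1. Applications: semilocal case

**Example 5.5.** Let $F(x)=x^3-a$, $0<a<1$, $x_0=1$ and $\mathcal D=U(1,1-a)$, as in [2, Example 5.1]. Then $\eta=(1-a)/3$. The smallest function in (1.3) is $\bar\omega(t)=2(1+t)$, and the majorant criterion holds only for $a\ge6-4\sqrt2=0.343\ldots$. By Remark 2.2, no choice of $\omega_0,\omega$ makes [2, Theorem 3.1] applicable below this value.

Every center-Lipschitz constant satisfies $L_0\ge2$. The Lipschitz criteria in [2, Section 5] with $L_0\le L$, and the center-Lipschitz criteria of [5, 9], all imply $2L_0\eta\le1$. They therefore fail for $a<1/4$.

In contrast, (1.4) holds with $\kappa(t)=2/(1-t)$. Then $e^{-K}=(1-t)^2$, and (1.7) holds with $t^\star=1-a^{1/3}<1-a$. Corollary 3.2 applies for every $a\in(0,1)$, and its bounds are exact, since $x_n=1-t_n$.

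**Example 5.6.** Let $\mu,g\in C[0,1]$ with $\mu\ge0$, and consider

$$-u''+\mu\sinh u=g,\qquad u(0)=u(1)=0.$$

With the Green operator $\mathcal Q$ of $-d^2/ds^2$, this is the Hammerstein equation $F(u)=u+\mathcal Q(\mu\sinh u-g)=0$ in $C[0,1]$. The Fredholm alternative and the maximum principle show that $F'(u)$ is always invertible. The function $w=\Gamma(u)(y,z)$ vanishes at the endpoints and solves

$$-w''+(\mu\cosh u)\,w=(\mu\sinh u)\,yz.$$

Comparison with the constants $\pm\|y\|\,\|z\|$ gives $\|\Gamma(u)\|\le1$. Thus (NM) converges whenever its first step has maximum norm less than $1$, whatever $\mu$, $g$ and $u_0$ are.

The bounds $\epsilon_n=t^\star-t_n$ satisfy $\epsilon_0=-\ln(1-\eta)$ and $\epsilon_{n+1}=\epsilon_n-1+e^{-\epsilon_n}$. For $\eta=0.9$ they are as follows, rounded up.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\epsilon_n$ | 2.31 | 1.41 | 0.65 | 0.172 | 0.0139 | $9.6\times10^{-5}$ | $4.6\times10^{-9}$ |

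**Example 5.7.** Suppose that $F'$ is invertible on $\mathcal X$ and that only the diagonal bound $\|\Gamma(x)(y,y)\|\le\kappa\|y\|^2$ is known, for all $x,y$. Polarization gives $\|\Gamma(x)\|\le2\kappa$, so Corollary 3.2 requires $\kappa\eta<1/2$. Theorem 3.5 requires only $\kappa\eta<0.789\ldots$.

### 5.2. Applications: local case

**Example 5.8.** For $F(x)=e^x-1$ on $[-1,1]$, the radius obtained in [2, Example 5.4] is $0.324\ldots$. Here $\Gamma\equiv1$, so Theorem 4.1 gives convergence from every interior point of the domain, with $|x_{n+1}|\le|x_n|^2/\rho_H$. For the same function on $\mathbb C$ it gives the disc of radius $1.256\ldots$.

## References

[1] I. K. Argyros and S. George, *Kantorovich-like convergence theorems for Newton's method using restricted convergence domains*, Numer. Funct. Anal. Optim. 40 (2019), 303–318.

[2] I. K. Argyros and D. González, *A unifying convergence analysis of Newton's method for twice Fréchet-differentiable operators*, Appl. Math. (Warsaw) 42 (2015), 29–56.

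[3] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity 28 (2012), 364–387.

[4] P. Deuflhard, *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*, Springer, Berlin, 2004.

[5] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[6] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534 (2010). (Optimal local radii under majorants normalized at $x^\star$; compare Theorem 4.1.)

[7] J. A. Ezquerro, D. González and M. A. Hernández, *Majorizing sequences for Newton's method from initial value problems*, J. Comput. Appl. Math. 236 (2012), 2246–2258.

[8] O. P. Ferreira and B. F. Svaiter, *Kantorovich's majorants principle for Newton's method*, Comput. Optim. Appl. 42 (2009), 213–229.

[9] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. 20 (2000), 521–532.

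[10] J. M. Gutiérrez, M. A. Hernández and M. A. Salanova, *Accessibility of solutions by Newton's method*, Int. J. Comput. Math. 57 (1995), 239–247.

[11] R. Hildebrand, *Optimal step length for the Newton method: case of self-concordant functions*, Math. Methods Oper. Res. 94 (2021), 253–279.

[12] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[13] R. Plastock, *Homeomorphisms between Banach spaces*, Trans. Amer. Math. Soc. 200 (1974), 169–183.

[14] S. Smale, *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc. (N.S.) 4 (1981), 1–36.

[15] T. Sun and Q. Tran-Dinh, *Generalized self-concordant functions: a recipe for Newton-type methods*, Math. Program. 178 (2019), 145–213.

[16] X. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. 68 (1999), 169–186.

[17] P. P. Zabrejko and D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. 9 (1987), 671–684.
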